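\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Gr}{Graph}

\title{A Short Proof of the Metric Regularity of Quasidifferentiable Systems of Equalities and Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Dolgopolik's theorem that the Mangasarian-Fromovitz constraint qualification in terms of
quasidifferentials implies the metric regularity of a parametric system of equalities and inequalities in Banach spaces.
Infeasibility is measured by the largest constraint violation, and a single formula then supplies a descent direction at
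every nearby infeasible point. The proof needs only completeness and basic convex analysis. It also works under a
strictly weaker constraint qualification and gives a regularity constant that is best possible in general.
\end{abstract}

\section{Introduction}

A constraint system is metrically regular if the distance to its solution set can be estimated by the violation of the
constraints, uniformly under small changes of the right-hand sides. For smooth systems this property follows from the
Mangasarian-Fromovitz constraint qualification (MFCQ) \cite{Robinson}, and extensions to Lipschitz data are given in
\cite{Auslender,Borwein}. Systems that are quasidifferentiable in the sense of Demyanov and Rubinov \cite{DemRub} were
treated by Uderzo \cite{Uderzo2005,Uderzo2006}. Dolgopolik \cite{Dolgopolik} introduced a version of MFCQ for such
systems, called q.d.-MFCQ, and proved that it implies metric regularity with no smoothness assumption on the underlying
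Banach spaces \cite[Theorem~2]{Dolgopolik}. We know of no other proof of this theorem in its full generality. The later
paper \cite{Dolgopolik2} studies a different qualification, aimed at tangent directions and optimality conditions.

The goal of this paper is to give a simpler proof. The argument in \cite{Dolgopolik} applies Ioffe's slope criterion
\cite{Ioffe} to the \emph{sum} of the constraint violations. A sum is affected by constraints that are satisfied. In
particular, where the equation holds, the norm of its residual has a kink and may grow along the chosen direction. These
points require a second direction, a second set of estimates, and a comparison of a rate of growth with a rate of decay.
We use the \emph{maximum} of the violations. At an infeasible point only positive terms can attain the maximum, so the
kink plays no role and this whole part of the argument disappears. The slope criterion is replaced by an elementary
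descent lemma, which we prove. As a by-product, the direction required by q.d.-MFCQ is needed only in the first step, and
the remaining steps prove a stronger result.

The individual tools are known. The directions $h_w + t \overline{h}$ used below come from \cite{Dolgopolik}. The maximal
violation is a classical penalty term. The closest use of it that we know is by Abbasov
\cite[Theorem~4.6 and Corollary~3.5]{Abbasov}, who derives an error bound from MFCQ for finitely many unperturbed $C^1$
constraints in $\mathbb{R}^n$. The descent lemma is a standard form of Ekeland's principle \cite{Ekeland}
(cf.~\cite{AzeCorvellec,WuYe}), and Cibulka and Roubal \cite{CibulkaRoubal} have argued for using such criteria directly,
without slopes. Our contribution is to combine these tools so that the nonsmooth, infinite dimensional, parametric
theorem follows from one descent estimate.

The paper is organized as follows. Section~\ref{Sec_Prelim} fixes the terminology. Section~\ref{Sec_Main} contains the
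descent lemma, the proof of the main theorem, and its extension. Section~\ref{Sec_Distance}, which the main proof does not
use, derives the other regularity theorem of \cite{Dolgopolik} from the same lemma.

\section{Quasidifferentiable Functions}
\label{Sec_Prelim}

Throughout, $X$ and $Y$ are real Banach spaces, $B(a, r)$ is a closed ball, and $S_E$ is the unit sphere of a space $E$.
For $C \subset X^*$ we write $s(C, h) = \sup_{v^* \in C} \langle v^*, h \rangle$, with $s(\emptyset, h) = -\infty$. If $C$
is convex and weak$^*$ closed and $a > 0$, then strict separation of $C$ from the weak$^*$ compact ball $B(0, a)$ shows
that
\begin{equation} \label{Separation}
  d(0, C) > a \quad \Longrightarrow \quad s(C, h) < -a \ \text{ for some } h \in X \text{ with } \| h \| \le 1.
\end{equation}
The directional derivative of a real or vector-valued function $f$ is the limit
$f'(x, h) = \lim_{\alpha \to +0} (f(x + \alpha h) - f(x)) / \alpha$, taken in norm.

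\begin{definition}
A real function $f$ is \emph{quasidifferentiable} at $x$ if $f'(x, h)$ exists for all $h \in X$ and
\begin{equation} \label{Quasidiff}
  f'(x, h) = \max_{v^* \in \underline{\partial} f(x)} \langle v^*, h \rangle
  + \min_{w^* \in \overline{\partial} f(x)} \langle w^*, h \rangle \quad \forall h \in X
\end{equation}
for some nonempty convex weak$^*$ compact sets $\underline{\partial} f(x), \overline{\partial} f(x) \subset X^*$. This
pair of sets is a \emph{quasidifferential} $\mathscr{D} f(x)$, and
$[\mathscr{D} f(x)]^+ = \underline{\partial} f(x) + \overline{\partial} f(x)$ is its \emph{sum}. A mapping
$F \colon X \to Y$ is \emph{scalarly quasidifferentiable} at $x$ if $F'(x, h)$ exists for all $h$ and each function
$\langle y^*, F(\cdot) \rangle$, $y^* \in Y^*$, has a quasidifferential $\mathscr{D} F(x; y^*)$ at $x$.
\end{definition}

Quasidifferentials are not unique, and we always assume that a choice has been made. From \eqref{Quasidiff} one gets
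\begin{equation} \label{UpperEstimate}
  f'(x, h) \le s\big( [\mathscr{D} f(x)]^+, h \big), \qquad
  \langle y^*, F'(x, h) \rangle \le s\big( [\mathscr{D} F(x; y^*)]^+, h \big).
\end{equation}
A quasidifferential is \emph{outer semicontinuous} (o.s.c.) at a point if, for each of its two components, every open set
containing that component at the point also contains it at all nearby points. We use the norm topology of $X^*$ here.
The weak$^*$ topology is covered by Remark~\ref{Rem_WeakStar}.

For $w \in Y \setminus \{ 0 \}$ let $J(w) = \{ y^* \in S_{Y^*} \mid \langle y^*, w \rangle = \| w \| \}$, and put
$J(0) = \emptyset$. We recall the classical formula for the derivative of a norm, together with its proof.

\begin{lemma} \label{Lem_Norm}
If $F'(u, h)$ exists and $w = F(u) - y \ne 0$, then
$\| F(\cdot) - y \|'(u, h) = \langle y^*, F'(u, h) \rangle$ for some $y^* \in J(w)$.
\end{lemma}

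\begin{proof}
The directional derivative $q$ of the norm at $w$ is sublinear, $q \le \| \cdot \|$, and $q(-w) = -\| w \|$. As the norm is
Lipschitz, the derivative in question equals $q(F'(u, h))$. The Hahn-Banach theorem gives a linear functional $y^* \le q$
that agrees with $q$ at $F'(u, h)$. Then $\| y^* \| \le 1$ and $\langle y^*, w \rangle \ge \| w \|$, so $y^* \in J(w)$.
\end{proof}

\section{Metric Regularity of Quasidifferentiable Systems}
\label{Sec_Main}

A multifunction $\Phi$ is \emph{metrically regular} near $(\overline{x}, \overline{y})$ with constant $K$ if
$d(x, \Phi^{-1}(y)) \le K d(y, \Phi(x))$ for all $(x, y)$ in a neighbourhood of this point. The infimum of such $K$ is the
\emph{norm of metric regularity}.

\subsection{A General Descent Condition}

The proof of the next lemma is the usual proof of Ekeland's principle \cite{Ekeland}. We include it so that no result of
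regularity theory has to be quoted.

\begin{lemma} \label{Lem_Descent}
Let $\psi \colon X \to [0, +\infty]$ be lower semicontinuous, $\psi(x) < +\infty$, and $K > 0$. Suppose that for every
$u \in B(x, K \psi(x))$ with $0 < \psi(u) < +\infty$ there is $h$ with $\| h \| \le 1$ and $\psi'(u, h) < -1/K$. Then
$\psi$ has a zero in $B(x, K \psi(x))$.
\end{lemma}

\begin{proof}
For $\psi(u) < +\infty$ let $T(u) = \{ v \mid \| v - u \| + K \psi(v) \le K \psi(u) \}$. This set is closed, contains $u$,
and contains $T(v)$ for each $v \in T(u)$. Put $x_0 = x$ and choose $x_{n+1} \in T(x_n)$ with
$\psi(x_{n+1}) \le \inf_{T(x_n)} \psi + 2^{-n}$. Then $T(x_{n+1}) \subset B(x_{n+1}, 2^{-n} K)$, so the nested sets
$T(x_n)$ have exactly one common point $u$. Hence $T(u) = \{ u \}$ and $u \in T(x) \subset B(x, K \psi(x))$. If $\psi(u)$
were positive, the hypothesis would give $h \ne 0$ with $u + \alpha h \in T(u)$ for small $\alpha > 0$, a contradiction.
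\end{proof}

\subsection{Parametric Systems of Equalities and Inequalities}

Let $P$ be a metric space, $F \colon X \times P \to Y$, and $g_i \colon X \times P \to \mathbb{R}$ for
$i \in I = \{ 1, \ldots, m \}$. For $y \in Y$ and $z \in \mathbb{R}^m$ let $\mathcal{S}(p, y, z)$ be the set of solutions
$x$ of the system
$$
  F(x, p) = y, \qquad g_i(x, p) \le z_i, \quad i \in I.
$$
It is the zero set in $x$ of the maximal violation
$$
  \rho(x, p, y, z) = \max\big\{ \| F(x, p) - y \|, \ g_1(x, p) - z_1, \ldots, g_m(x, p) - z_m \big\}.
$$
Fix $\overline{p} \in P$ and $\overline{x} \in \mathcal{S}(\overline{p}, 0, 0)$, and let
$I_0 = \{ i \in I \mid g_i(\overline{x}, \overline{p}) = 0 \}$. All derivatives and quasidifferentials are taken in $x$. We
abbreviate
\begin{gather*}
  A(x, p; y^*) = [\mathscr{D}_x F(x, p; y^*)]^+, \qquad G_i(x, p) = [\mathscr{D}_x g_i(x, p)]^+, \\
  D(w) = \bigcup_{y^* \in J(w)} A(\overline{x}, \overline{p}; y^*), \qquad
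  G = \bigcup_{i \in I_0} G_i(\overline{x}, \overline{p}).
\end{gather*}
Note that $D(0) = \emptyset$ and $D(\lambda w) = D(w)$ for $\lambda > 0$.

\begin{definition}[{\cite[Definition~3]{Dolgopolik}}]
The system satisfies \emph{q.d.-MFCQ} at $(\overline{x}, \overline{p})$ if
\begin{equation} \label{Surjectivity}
  \inf_{y^* \in S_{Y^*}} d\big( 0, A(\overline{x}, \overline{p}; y^*) \big) > 0
\end{equation}
and some $\overline{h} \in X$ satisfies $\langle v^*, \overline{h} \rangle = 0$ for all
$v^* \in A(\overline{x}, \overline{p}; y^*)$, $y^* \in Y^*$, and $\langle v^*, \overline{h} \rangle < 0$ for all
$v^* \in G$.
\end{definition}

The following theorem is \cite[Theorem~2]{Dolgopolik}, with the same hypotheses.

\begin{theorem} \label{Thm_Main}
Let $F$ and $g_i$, $i \in I$, be continuous, let q.d.-MFCQ hold at $(\overline{x}, \overline{p})$, and assume the
following.
\begin{enumerate}
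\item For all $(x, p)$ in a neighbourhood $U$ of $(\overline{x}, \overline{p})$, the mapping $F(\cdot, p)$ is scalarly
quasidifferentiable at $x$ and the functions $g_i(\cdot, p)$, $i \in I_0$, are quasidifferentiable at $x$.

\item The mappings $\mathscr{D}_x g_i$, $i \in I_0$, are o.s.c. at $(\overline{x}, \overline{p})$. For each
$\varepsilon > 0$ there is a neighbourhood of $(\overline{x}, \overline{p})$ on which
$A(x, p; y^*) \subset A(\overline{x}, \overline{p}; y^*) + B(0, \varepsilon)$ for all $y^* \in S_{Y^*}$.

\item The set $D(w)$ is convex and weak$^*$ closed for each $w \in S_Y$.
\end{enumerate}
Then there are $K > 0$ and neighbourhoods $V$ of $(\overline{x}, \overline{p})$ and $W$ of $0 \in Y \times \mathbb{R}^m$
such that for all $(x, p) \in V$ and $(y, z) \in W$
\begin{equation} \label{MainEstimate}
\begin{split}
  d\big( x, \mathcal{S}(p, y, z) \big) &\le K \rho(x, p, y, z) \\
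  &\le K \Big( \| F(x, p) - y \| + \sum_{i = 1}^m \max\{ g_i(x, p) - z_i, 0 \} \Big).
\end{split}
\end{equation}
Thus, if $Y \times \mathbb{R}^m$ carries the norm $\| y \| + \sum_i |z_i|$, the multifunction
$\Phi_p(x) = \{ F(x, p) \} \times \prod_i [g_i(x, p), +\infty)$ is metrically regular near $(\overline{x}, (0, 0))$ with
constant $K$ for all $p$ close to $\overline{p}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the directions.} Let $\varkappa > 0$ be less than the infimum in \eqref{Surjectivity}. By assumption~3 and
\eqref{Separation}, for each $w \in Y$ there is $h_w$ with $\| h_w \| \le 1$ and $s(D(w), h_w) \le -\varkappa$ (take
$h_0 = 0$). The set $G$ is weak$^*$ compact, so it is bounded and $s(G, \overline{h}) < 0$. Hence there is $t \ge 0$ such
that $s(G, h + t \overline{h}) \le -\varkappa$ whenever $\| h \| \le 1$. Put $c = 1 + t \| \overline{h} \|$,
$\eta_w = (h_w + t \overline{h}) / c$, and $\sigma = \varkappa / c$. Since $\overline{h}$ annihilates $D(w)$,
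\begin{equation} \label{CommonDescent}
  \| \eta_w \| \le 1, \qquad s\big( D(w) \cup G, \eta_w \big) \le -\sigma \qquad \forall w \in Y.
\end{equation}

\emph{Step 2: the neighbourhoods.} Fix any $K > 1/\sigma$ and $0 < \varepsilon < \sigma - 1/K$. By assumption~2 and
continuity there is $r > 0$ such that every $(u, p) \in B(\overline{x}, 2r) \times B(\overline{p}, r)$ lies in $U$ and
satisfies
\begin{gather*}
  A(u, p; y^*) \subset A(\overline{x}, \overline{p}; y^*) + B(0, \varepsilon) \quad (y^* \in S_{Y^*}), \\
  G_i(u, p) \subset G + B(0, \varepsilon) \quad (i \in I_0), \qquad g_i(u, p) \le -r \quad (i \notin I_0).
\end{gather*}
For such $(u, p)$ and all $w \in Y$, $y^* \in J(w)$, $i \in I_0$, inequalities \eqref{UpperEstimate} and
\eqref{CommonDescent} give
\begin{equation} \label{Rates}
  \big\langle y^*, F(\cdot, p)'(u, \eta_w) \big\rangle < -1/K, \qquad g_i(\cdot, p)'(u, \eta_w) < -1/K.
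\end{equation}
As $\rho$ is continuous and vanishes at $(\overline{x}, \overline{p}, 0, 0)$, we can choose
$V \subset B(\overline{x}, r) \times B(\overline{p}, r)$ and $W$ so that $K \rho \le r$ and $\max_i |z_i| \le r$ on
$V \times W$.

\emph{Step 3: descent.} Fix $(x, p) \in V$ and $(y, z) \in W$, and let $\psi = \rho(\cdot, p, y, z)$. Take any
$u \in B(x, K \psi(x)) \subset B(\overline{x}, 2r)$ with $\psi(u) > 0$, and put $w = F(u, p) - y$. A term that attains the
maximum defining $\psi(u)$ is positive. It is therefore either $g_i - z_i$ with $i \in I_0$, or $\| F - y \|$ with
$w \ne 0$. By \eqref{Rates} and Lemma~\ref{Lem_Norm}, its derivative at $u$ along $\eta_w$ is less than $-1/K$. The other
terms stay below the maximum near $u$, by continuity. Hence $\psi'(u, \eta_w) < -1/K$.

By Lemma~\ref{Lem_Descent}, the ball $B(x, K \psi(x))$ contains a zero of $\psi$, that is, a point of
$\mathcal{S}(p, y, z)$. This is the first inequality in \eqref{MainEstimate}, and the second is obvious. The last assertion
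follows because $\Phi_p^{-1}(y, z) = \mathcal{S}(p, y, z)$ and the bracket in \eqref{MainEstimate} equals
$d((y, z), \Phi_p(x))$.
\end{proof}

\begin{remark} \label{Rem_WeakStar}
The proof also works if the mappings $\mathscr{D}_x g_i$ are o.s.c. only for the weak$^*$ topology. In that case the
uniform boundedness principle, applied along sequences tending to $(\overline{x}, \overline{p})$, shows that the sets
$G_i(u, p)$, $i \in I_0$, are uniformly bounded near this point. Their union $\widetilde{G}$ over a small enough
neighbourhood is thus bounded, and $s(\widetilde{G}, \overline{h}) < 0$ by outer semicontinuity. Step~1 uses nothing else
about $G$, so one can replace $G$ by $\widetilde{G}$. The inclusion for $G_i(u, p)$ in Step~2 is then trivial.
\end{remark}

Steps~2 and 3 use neither $\overline{h}$ nor assumption~3, so they prove the following statement.

\begin{corollary} \label{Cor_Weak}
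Let $F$ and $g_i$, $i \in I$, be continuous and satisfy assumptions~1 and 2 of Theorem~\ref{Thm_Main}. If
\eqref{CommonDescent} holds for some $\sigma > 0$ and some vectors $\eta_w$, then the conclusion of
Theorem~\ref{Thm_Main} holds for every $K > 1/\sigma$.
\end{corollary}

\begin{remark}
By \eqref{Separation}, condition \eqref{CommonDescent} can be met exactly when the weak$^*$ closed convex hulls of the sets
$D(w) \cup G$ are uniformly bounded away from the origin. In finite dimensions this is a form of the familiar requirement
that there be no nonzero abnormal multipliers, and we claim no novelty in that case (cf.~\cite{Auslender,Borwein}). As
noted in \cite{Dolgopolik}, the optimality conditions of \cite[Theorem~3]{Dolgopolik} use q.d.-MFCQ only through a local
error bound. For continuous constraints they therefore remain valid under \eqref{CommonDescent}.
\end{remark}

The next system appears in \cite[Example~4]{Dolgopolik} to illustrate a limitation of q.d.-MFCQ. It shows that
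Corollary~\ref{Cor_Weak} is strictly stronger than Theorem~\ref{Thm_Main} and that its constant is sharp.

\begin{example}
Let $X = \mathbb{R}^2$ with the Euclidean norm, $Y = \mathbb{R}$, $\overline{x} = 0$, and
$$
  F(x) = |x_1| - x_2, \qquad g_1(x) = x_1,
$$
with no parameter. Both functions are convex. With the quasidifferentials given by their convex subdifferentials,
assumptions~1 and 2 hold, $G = \{ (1, 0) \}$, and $D(w) = [-1, 1] \times \{ -\sign w \}$ for $w \ne 0$. Only
$\overline{h} = 0$ annihilates $D(1)$, so q.d.-MFCQ fails. However, \eqref{CommonDescent} holds with
$\eta_w = (-1, 2 \sign w) / \sqrt{5}$ and $\sigma = 1 / \sqrt{5}$. Thus \eqref{MainEstimate} is valid for every
$K > \sqrt{5}$. For $x = 0$ and $y = z_1 = -\tau < 0$ one has $\rho = \tau$, and the nearest solution is
$(-\tau, 2\tau)$. So the first inequality in \eqref{MainEstimate} fails for every $K < \sqrt{5}$.
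\end{example}

\section{Conditions in Terms of the Distance Function}
\label{Sec_Distance}

For completeness we show that Lemma~\ref{Lem_Descent} also yields \cite[Theorem~1]{Dolgopolik}. The necessity part below
follows the standard argument for the slope criterion \cite{Ioffe}.

Let $Z$ be a metric space, let $\Phi \colon X \rightrightarrows Z$ have closed values, and let
$(\overline{x}, \overline{y}) \in \Gr \Phi$. Assume that $\psi_y = d(y, \Phi(\cdot))$ is lower semicontinuous for every
$y \in Z$. A quasidifferentiable function is \emph{Hadamard quasidifferentiable} if its difference quotients converge to
$f'(x, h)$ also when the direction varies and tends to $h$.

\begin{theorem} \label{Thm_Distance}
Let $K, r > 0$ and $Q = B(\overline{x}, r) \times B(\overline{y}, r)$.
\begin{enumerate}
\item Suppose that for each $(x, y) \in Q \setminus \Gr \Phi$ the function $\psi_y$ is quasidifferentiable at $x$ and
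$d(0, \underline{\partial} \psi_y(x) + w^*) > 1/K$ for some $w^* \in \overline{\partial} \psi_y(x)$. Then
$d(x, \Phi^{-1}(y)) \le K \psi_y(x)$ for all $(x, y) \in Q$ with $K \psi_y(x) < r - \| x - \overline{x} \|$, and $\Phi$ is
metrically regular near $(\overline{x}, \overline{y})$ with constant $K$.

\item Let $Z$ be a Banach space, $\dim X < \infty$, and let every $\psi_y$ be Hadamard quasidifferentiable on
$B(\overline{x}, r)$. Then the norm of metric regularity of $\Phi$ near $(\overline{x}, \overline{y})$ is at most $K$ if
and only if, for each $t > K$ and all $(x, y) \notin \Gr \Phi$ in a neighbourhood of $(\overline{x}, \overline{y})$
depending on $t$, one has $d(0, \underline{\partial} \psi_y(x) + w^*) \ge 1/t$ for some
$w^* \in \overline{\partial} \psi_y(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By \eqref{Separation} and \eqref{Quasidiff}, for each $(x, y) \in Q \setminus \Gr \Phi$ there is $h$ with
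$\| h \| \le 1$ and $\psi_y'(x, h) < -1/K$. Lemma~\ref{Lem_Descent} now gives the estimate. Let $\delta = r / (K + 2)$ and
$(x, y) \in B(\overline{x}, \delta) \times B(\overline{y}, \delta)$. Since $\psi_y(\overline{x}) \le \delta$, the estimate
at $(\overline{x}, y)$ gives $d(x, \Phi^{-1}(y)) \le \delta + K \delta \le r - \| x - \overline{x} \|$. So
$d(x, \Phi^{-1}(y)) \le K \psi_y(x)$ also when $K \psi_y(x) \ge r - \| x - \overline{x} \|$.

2. Sufficiency follows from part~1, applied with any constant greater than $t$. For necessity, let $t > K$ and let the
regularity inequality hold with constant $t$ on a neighbourhood $N$ of $(\overline{x}, \overline{y})$. Hadamard
differentiability makes $\psi_{\overline{y}}$ continuous at $\overline{x}$, and
$\psi_y(x) \le \psi_{\overline{y}}(x) + \| y - \overline{y} \|$. Hence $\{ x \} \times B(y, \psi_y(x)) \subset N$ for all
$(x, y) \in Q$ close to $(\overline{x}, \overline{y})$. Fix such a pair with $c = \psi_y(x) > 0$.

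For $0 < \alpha < c$ choose $v \in \Phi(x)$ with $\| v - y \| \le c + \alpha^2$, and let $v_\alpha$ be the point of the
segment $[y, v]$ at distance $c - \alpha$ from $y$. Then $d(v_\alpha, \Phi(x)) \le \alpha + \alpha^2$, so there is
$x_\alpha \in \Phi^{-1}(v_\alpha)$ with $\| x_\alpha - x \| \le t (\alpha + 2 \alpha^2)$. Clearly
$\psi_y(x_\alpha) \le c - \alpha$. A cluster point $h$ of $(x_\alpha - x) / \alpha$ as $\alpha \to +0$ therefore satisfies
$\| h \| \le t$ and $\psi_y'(x, h) \le -1$. If $w^*$ attains the minimum in \eqref{Quasidiff} for this $h$, then
$s(\underline{\partial} \psi_y(x) + w^*, h) \le -1$, and so $d(0, \underline{\partial} \psi_y(x) + w^*) \ge 1/t$.
\end{proof}

\end{document}
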